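\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}[1]{{}^{C}\mathbb{D}^{#1}}
\newcommand{\I}[1]{\mathbb{I}^{1-#1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\epsilon}

\title{A Maximum Principle for Distributed-Order Systems\\
with a Controlled Distribution of Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed-order derivative averages fractional derivatives against a measure on the set of orders. In the known maximum principles for such operators this measure is prescribed, and the control acts only on the right-hand side of the equation. We prove a Pontryagin maximum principle, with terminal constraints, for systems in which the control also selects the measure. The measures are grouped into modes. A mode consists of Lipschitz densities, positive at the top order, with respect to a reference measure on $[0,1]$. Controls are bounded and measurable, and change mode finitely many times. The ratio of the symbols of any two measures is assumed to have a limit $\rho\in[0,\infty]$ at infinity, which is automatic within a mode and when the top orders differ. The usual Hamiltonian inequality fails in this setting: its dynamic part has to be multiplied by $\rho$. In particular, a higher top order is tested against the running payoff alone, and a lower one against the dynamics alone. Examples in each of the three regimes show that no other finite weight can replace $\rho$.

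\medskip
\noindent\textbf{Keywords:} distributed-order fractional calculus; variable order; Pontryagin maximum principle; control in the leading term.

\noindent\textbf{MSC:} 26A33; 49K15; 49K21.
\end{abstract}

\section{Introduction}

Derivatives of distributed order go back to Caputo \cite{caputo}. They superpose fractional derivatives of different orders, and so describe memory that has no single scaling exponent. A second way of leaving the constant-order setting is to let the order change in time, as in models of diffusion with several regimes. For a piecewise constant order, such equations were solved by Umarov and Steinberg \cite{US} and by Kian, Slodi\v{c}ka, Soccorsi and Van Bockstal \cite{KSSV}. When the regime can be chosen, the distribution of orders becomes a control.

For a prescribed memory kernel, the Pontryagin maximum principle \cite{PBGM} is well understood. Bergounioux and Bourdin \cite{BB} proved it for Caputo systems with terminal constraints, Lin and Yong \cite{LY} for singular Volterra equations, and Moon \cite{Moon} for singular Volterra equations with state constraints. For distributed-order systems, Nda\"{\i}rou and Torres obtained a weak maximum principle in \cite{NT1}, and a maximality condition for constrained controls in \cite{NT2}. Both papers consider a free endpoint and one fixed continuous density of orders. Our aim is to extend the main theorem of \cite{NT1}, and its strong form in \cite{NT2}, to the system
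\[
\int_{[0,1]}{}^{C}D^{\alpha}_{a^+}x(t)\,\mu_{u(t)}(d\alpha)=f(t,x(t),u(t)),
\]
in which the measure $\mu_u$, and even its top order, depends on the control.

To our knowledge, no maximum principle is available for this problem. Optimization with respect to an order has been studied through stationarity conditions: see, e.g., \cite{AP,SV}. In \cite{BB,LY,Moon} the exponent of the singularity is fixed. The formal multiplier rule suggests the inequality $\lambda_0\Delta L+\lambda\cdot g\le0$, where $\Delta L$ is the change in the running payoff and $g$ is the defect of the state equation when $u^*(t)$ is replaced by $v$. This inequality is false. Under hypotheses (H1)--(H3) below, and for controls with finitely many changes of mode, we prove that
\[
\lambda_0\,\Delta L+\rho\,\lambda\cdot g\le 0,
\qquad
\rho=\lim_{s\to\infty}\frac{\int s^\alpha\mu_{u^*(t)}(d\alpha)}{\int s^\alpha\mu_v(d\alpha)} .
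\]
Only the first term remains if $\rho=0$, and only the second if $\rho=\infty$. No smoothness of the optimal trajectory is assumed. A correction of the Hamiltonian condition is also known for elliptic equations with controls in the leading term \cite{Lurie,LouYong}. There it comes from homogenization, while here it comes from a Tauberian theorem.

Two points in the earlier work need comment. First, the sensitivity estimates of \cite{NT1,NT2} use the mean value theorem to replace the distributed operator by a derivative of a single order $\bar\alpha$. That order depends on time, so the operator cannot then be inverted by $I^{\bar\alpha}_{a^+}$. We do not use those estimates. Second, the adjoint function need not be piecewise smooth, as is stated in \cite{NT1} (see Remark~\ref{rem:fixed}).

Section~\ref{sec:prelim} collects the facts on kernels that we need. Section~\ref{sec:main} contains the analysis of needle variations, the maximum principle (Theorem~\ref{theo}), an example in which it determines an optimal change of order (Example~\ref{ex}), and the sharpness of the weight (Proposition~\ref{prop}). Section~\ref{sec:conc} lists some open questions.

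\section{Preliminaries}
\label{sec:prelim}

We write $(k*_\tau w)(t)=\int_\tau^tk(t-s)w(s)ds$, and omit $\tau$ for functions extended by zero. The constant $C$ may change from line to line.

An \emph{order distribution} is a finite non-negative Borel measure $\mu$ on $[0,1]$ whose \emph{top order} $\beta_\mu=\max\operatorname{supp}\mu$ is positive. Its symbol $\Phi_\mu$ and its kernels are
\[
\Phi_\mu(z)=\int z^\alpha\mu(d\alpha),\qquad
l_\mu(t)=\int_{[0,1)}\frac{t^{-\alpha}}{\Gamma(1-\alpha)}\mu(d\alpha),\qquad
\Lambda_\mu(t)=\mu(\{1\})+\int_0^tl_\mu .
\]

\begin{Definition}[Cf. \cite{caputo,Koch}]
For $x$ continuous on $[a,b]$, put
\[
\I{\mu}x=\int I^{1-\alpha}_{a^+}x\,\mu(d\alpha)=\mu(\{1\})x+l_\mu*_ax,
\qquad
\D{\mu}x=\frac{d}{dt}\I{\mu}\bigl(x-x(a)\bigr).
\]
We say that $\D{\mu}x$ \emph{exists} on a compact interval if $\I{\mu}(x-x(a))$ is absolutely continuous there.
\end{Definition}

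If $x$ is absolutely continuous, then $\D{\mu}x=\I{\mu}x'=\int{}^CD^\alpha_{a^+}x\,\mu(d\alpha)$. These formulas are linear in $\mu$, and we also use them for signed measures. When $\I{\mu}$ acts on a kernel defined on $(0,\infty)$, its lower limit is $0$.

On $(0,\infty)$, the function $\Phi_\mu$ increases to infinity and $\Phi_\mu(s)/s$ is non-increasing. The probability measures $\pi_s=s^\alpha\mu(d\alpha)/\Phi_\mu(s)$ give mass $O(s^{-\eta/2})$ to $[0,\beta_\mu-\eta]$ as $s\to\infty$. Hence
\begin{equation}\label{conc}
\Phi_{\chi\mu}(s)/\Phi_\mu(s)\to\chi(\beta_\mu)\quad\text{for every continuous }\chi .
\end{equation}
Taking $\chi(\alpha)=c^\alpha$, we see that $\Phi_\mu$ is regularly varying with index $\beta_\mu$. For $z=se^{i\theta}$ with $|\theta|<\pi$ we have $\operatorname{Re}(e^{-i\theta/2}z^\alpha)\ge s^\alpha\cos(\theta/2)$, so that
\begin{equation}\label{sector}
\cos(\theta/2)\,\Phi_\mu(s)\le|\Phi_\mu(z)|\le\Phi_\mu(s),\qquad|z\Phi_\mu'(z)|\le\Phi_\mu(s).
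\end{equation}
Finally, since $1\le1/\Gamma(2-\alpha)\le2$,
\begin{equation}\label{Lam}
t\Phi_\mu(1/t)\le\Lambda_\mu(t)\le2t\Phi_\mu(1/t),\qquad t|l_\mu'(t)|\le l_\mu(t)\le\Lambda_\mu(t)/t .
\end{equation}

The first lemma gathers standard properties of the inverse kernel.

\begin{Lemma}[Cf. \cite{Koch,SSV,BGT}]\label{lem:k}
Let $\mu,\nu$ be order distributions.
\begin{itemize}
\item[(i)] There is a completely monotone, locally integrable function $k_\mu>0$ with Laplace transform $1/\Phi_\mu$. It satisfies $\I{\mu}k_\mu=1$, and
\[
K_\mu(t):=\int_0^tk_\mu\sim\frac{1}{\Gamma(1+\beta_\mu)\Phi_\mu(1/t)}\qquad(t\to0).
\]
\item[(ii)] Let $1/\beta_\mu<p<\infty$. Then $F\mapsto k_\mu*_\tau F$ is bounded from $L^p(\tau,b)$ into a H\"older space, uniformly in $\tau\in[a,b)$, and
\[
\max_{[\tau,\tau+\eps]}|k_\mu*_\tau F|\le CK_\mu(\eps)\Bigl(\frac1\eps\int_\tau^{\tau+\eps}|F|^p\Bigr)^{1/p}.
\]
\item[(iii)] The function $M_{\nu,\mu}=\I{\nu}K_\mu$ is continuous, strictly increasing and zero at $0$. As $\eps\to0$,
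\[
M_{\nu,\mu}(\eps)\sim\frac{\eps\,\Phi_\nu(1/\eps)}{\Gamma(2-\beta_\nu+\beta_\mu)\,\Phi_\mu(1/\eps)},
\qquad\Lambda_\nu(\eps)K_\mu(\eps)=O\bigl(M_{\nu,\mu}(\eps)\bigr).
\]
\end{itemize}
\end{Lemma}

\begin{proof}
The symbol $\Phi_\mu$ is a complete Bernstein function, so $1/\Phi_\mu$ is a Stieltjes function \cite[Chapter 7]{SSV}. It vanishes at infinity, and is therefore the Laplace transform of a completely monotone function. On transforms, $\I{\mu}$ is multiplication by $\Phi_\mu(s)/s$, whence $\I{\mu}k_\mu=1$.

Karamata's Tauberian theorem \cite[Section 1.7]{BGT} states that if $W$ is non-decreasing, $W(0)=0$, and $\widehat W(s)=\int e^{-st}dW(t)$ is regularly varying at infinity with index $-\kappa<0$, then $W(t)\sim\widehat W(1/t)/\Gamma(1+\kappa)$ as $t\to0$. We apply it with $\widehat W=1/\Phi_\mu$ and with $\widehat W=\Phi_\nu/(s\Phi_\mu)$. Together with \eqref{Lam}, this gives (i) and (iii).

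For (ii), note that $k_\mu(t)\le K_\mu(t)/t$, and that $(K_\mu(t)/t)^{p'}$ is regularly varying at $0$ with index $(\beta_\mu-1)p'>-1$. Karamata's integration theorem gives $\|k_\mu\|_{L^{p'}(0,\eps)}\le C\eps^{-1/p}K_\mu(\eps)$, and H\"older's inequality gives the displayed bound. By monotonicity,
\begin{equation}\label{shift}
\|k_\mu(\cdot+h)-k_\mu\|_{L^1(\R)}\le2K_\mu(h),\qquad h>0.
\end{equation}
The kernel is locally integrable to some power larger than $p'$. By interpolation, its translation modulus in $L^{p'}$ on a bounded interval is at most a constant times a positive power of $h$. This gives the H\"older bound.
\end{proof}

The next lemma shows that a Lipschitz density acts, up to an integrable kernel, through its value at the top order.

\begin{Lemma}[Change of density]\label{lem:r}
For each order distribution $\nu$ there is a non-increasing $\bar r\in L^1(0,\infty)$ with the following property. For every Lipschitz $\chi:[0,1]\to\R$,
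\[
\I{\chi\nu}k_\nu(t)=\chi(\beta_\nu)+\int_0^tr_\chi,
\]
where $r_\chi$ is continuous on $(0,\infty)$, linear in $\chi$, and $|r_\chi|\le\operatorname{Lip}(\chi)\,\bar r$.
\end{Lemma}

\begin{proof}
Let $V(s)$ be the variance of $\alpha$ under $\pi_s=s^\alpha\nu(d\alpha)/\Phi_\nu(s)$. It is the derivative of the mean with respect to $\ln s$, so $\int_0^\infty V(s)\,ds/s\le1$. Also, $sV'(s)$ is the third central moment, so $|sV'|\le V$. Thus $sV(s)$ is non-decreasing and $V(s)/s$ is non-increasing.

Put $\Theta=\Phi_{\chi\nu}/\Phi_\nu-\chi(\beta_\nu)$. By \eqref{conc} and \eqref{sector}, $\Theta$ is holomorphic and bounded, and tends to zero at infinity, in each sector $|\arg z|\le\theta<\pi$. Moreover,
\[
z\Theta'(z)=\frac1{2\Phi_\nu(z)^2}\iint(\alpha-\alpha')\bigl(\chi(\alpha)-\chi(\alpha')\bigr)z^{\alpha+\alpha'}\nu(d\alpha)\nu(d\alpha'),
\]
so $|z\Theta'(z)|\le4\operatorname{Lip}(\chi)V(|z|)$ for $|\arg z|\le2\pi/3$.

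Let $\Gamma_t$ consist of the arc $|z|=1/t$, $|\arg z|\le2\pi/3$, and the two rays $\arg z=\pm2\pi/3$, $|z|\ge1/t$. The function $\I{\chi\nu}k_\nu-\chi(\beta_\nu)$ has transform $\Theta(z)/z$. By the inversion formula for transforms that are $O(1/|z|)$ in such sectors \cite[Section 2.6]{ABHN}, it equals $\frac1{2\pi i}\int_{\Gamma_t}e^{zt}\Theta(z)\,dz/z$. It therefore tends to zero as $t\to0$, and its derivative is
\[
r_\chi(t)=\frac1{2\pi i}\int_{\Gamma_t}e^{zt}\Theta(z)dz=-\frac1{2\pi it}\int_{\Gamma_t}e^{zt}\Theta'(z)dz .
\]
On $\Gamma_t$ we have $|\Theta'|\le4\operatorname{Lip}(\chi)\,tV(1/t)$, and $\int_{\Gamma_t}|e^{zt}||dz|=C/t$. So we may take $\bar r(t)=CV(1/t)/t$.
\end{proof}

We also need to restart an equation at a time $\tau$. For $t>\tau\ge a$ put
\[
h^\tau_\mu x(t)=l_\mu(t-a)\bigl(x(\tau)-x(a)\bigr)+\int_a^\tau l_\mu'(t-s)\bigl(x(s)-x(\tau)\bigr)ds,
\qquad
P^\tau_\mu x=x(\tau)-k_\mu*_\tau h^\tau_\mu x .
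\]
Part (iii) below is an analytic form of the first passage law of a subordinator \cite[Chapter III]{Bertoin}.

\begin{Lemma}[Restart formula]\label{lem:P}
Let $\mu$ be an order distribution, $x$ continuous on $[a,\tau']$, and $a\le\tau<\tau'\le b$.
\begin{itemize}
\item[(i)] For $t>\tau$, $h^\tau_\mu x$ is the derivative $\D{\mu}$ of $x(\min\{\cdot,\tau\})$, and $|h^\tau_\mu x(t)|\le2l_\mu(t-\tau)\max_{[a,\tau]}|x|$.
\item[(ii)] $\D{\mu}x$ exists on $[\tau,\tau']$ and equals $F\in L^1$ if and only if $x=P^\tau_\mu x+k_\mu*_\tau F$ a.e. there.
\item[(iii)] $P^\tau_\mu x(t)$ is the mean of $x$ with respect to a probability measure on $[a,\tau]$. For $\eta>0$, this measure gives $[a,\tau-\eta]$ mass at most $K_\mu(t-\tau)l_\mu(\eta)$, and on $(a,\tau-\eta]$ it has a density bounded by $K_\mu(t-\tau)|l'_\mu(\eta)|$.
\item[(iv)] If $0<\gamma<\beta_\mu$, then $|h^\tau_\mu x(t)|\le C\|x\|_{C^\gamma[a,\tau]}(t-\tau)^{\gamma-\beta_\mu}$, with $C$ independent of $\tau$. If $x(a)=0$ and $a<t_1<\tau$, the norm may be replaced by $\|x\|_{L^1(a,t_1)}+\|x\|_{C^\gamma[t_1,\tau]}$, with $C$ depending on $\tau-t_1$.
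\end{itemize}
\end{Lemma}

\begin{proof}
For $t>\tau$, the integral $\I{\mu}$ of $x(\min\{\cdot,\tau\})-x(a)$ equals
\[
\Lambda_\mu(t-a)\bigl(x(\tau)-x(a)\bigr)+\int_a^\tau l_\mu(t-s)\bigl(x(s)-x(\tau)\bigr)ds .
\]
Differentiation gives (i), because $l_\mu(t-a)+\int_a^\tau|l'_\mu(t-s)|ds=l_\mu(t-\tau)$. Let $z=(x-x(\tau))1_{(\tau,\tau']}$. Since $\I{\mu}k_\mu=1$, the identity $\I{\mu}z=1*_\tau(F-h^\tau_\mu x)$ is equivalent to $z=k_\mu*_\tau(F-h^\tau_\mu x)$. This is (ii). Next,
\[
P^\tau_\mu x(t)=\bigl(1-(k_\mu*l_\mu)(t-\tau)\bigr)x(\tau)
+\int_\tau^tk_\mu(t-t')\Bigl[l_\mu(t'-a)x(a)+\int_a^\tau|l_\mu'(t'-s)|x(s)ds\Bigr]dt' .
\]
The first coefficient is $\mu(\{1\})k_\mu(t-\tau)\ge0$, constants are reproduced, and $l_\mu$ and $|l_\mu'|$ are non-increasing. This proves (iii). Finally, (iv) follows from $l_\mu(t)+t|l'_\mu(t)|\le Ct^{-\beta_\mu}$ on $(0,b-a]$ and from $\int_0^\infty s^\gamma(t+s)^{-1-\beta_\mu}ds=Ct^{\gamma-\beta_\mu}$.
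\end{proof}

Parts (ii) and (iii) give a \emph{comparison principle}. Let $z$ be scalar and continuous with $z(a)=0$. If $[a,b]$ splits into finitely many intervals, on each of which $\D{\mu}z$ exists and is non-negative for some order distribution $\mu$, then $z\ge0$.

We close the section with a Gronwall inequality.

\begin{Lemma}\label{lem:G}
Let $\omega\ge0$ be non-increasing and integrable on $(0,b-a)$. Let $w\in L^1(\tau,\tau')$ satisfy $|w|\le|F|+\omega*_\tau|w|$. Then $\|w\|_{L^p}\le C\|F\|_{L^p}$ for $1\le p\le\infty$, with $C$ depending only on $\omega$. For $\tau<t_0<t_1<\tau'$,
\[
\|w\|_{L^\infty(t_1,\tau')}\le C_{t_0,t_1}\bigl(\|F\|_{L^1}+\|F\|_{L^\infty(t_0,\tau')}\bigr).
\]
\end{Lemma}

\begin{proof}
For large $\kappa$ we have $\|e^{-\kappa t}\omega\|_{L^1}<1$. So the series of convolution powers of $\omega$ converges in $L^1(0,b-a)$, and iteration gives the first bound. Let $\vartheta$ be Lipschitz with values in $[0,1]$, equal to $0$ before $t_0$ and to $1$ after $t_1$. Since $t\omega(t)\le\|\omega\|_{L^1}$,
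\[
\vartheta|w|\le\vartheta|F|+C\|w\|_{L^1}+\omega*_\tau(\vartheta|w|).
\]
The first bound, with $p=1$ and $p=\infty$, now gives the second.
\end{proof}

\section{Main Results}
\label{sec:main}

We study the problem
\begin{equation}\tag{P}\label{P}
\begin{gathered}
J[x,u]=\varphi(x(b))+\int_a^bL(t,x(t),u(t))dt\longrightarrow\max,\\
\D{\mu_{u(t)}}x(t)=f(t,x(t),u(t)),\quad u(t)\in U,\quad\text{a.e. }t\in[a,b],\\
x(a)=x_a\in\R^n,\qquad G(x(b))\in\mathcal C .
\end{gathered}
\end{equation}
The derivative at time $t$ is computed with the distribution frozen at $\mu_{u(t)}$, and it acts on the whole past of $x$. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] The functions $f$, $L$, $\partial_xf$, $\partial_xL$ are continuous on $[a,b]\times\R^n\times\R^m$. The maps $\varphi:\R^n\to\R$ and $G:\R^n\to\R^q$ are $C^1$, and $\mathcal C\subset\R^q$ is convex.
\item[(H2)] The set $U\subset\R^m$ is a disjoint union of any number of Borel sets $U_i$, called \emph{modes}. Each mode has a reference order distribution $\nu_i$, and $\mu_v=\psi(\cdot,v)\nu_i$ for $v\in U_i$, with $\psi\ge0$. The map $v\mapsto\psi(\cdot,v)$ is bounded and continuous from $U_i$ into the Banach space $\operatorname{Lip}[0,1]$. The function $c(v)=\psi(\beta_{\nu_i},v)$ has a positive infimum on $U_i$.
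\item[(H3)] For all $u,v\in U$, the limit $\rho(u,v)=\lim_{s\to\infty}\Phi_{\mu_u}(s)/\Phi_{\mu_v}(s)$ exists in $[0,\infty]$.
\end{itemize}
By \eqref{conc}, $\rho(u,v)=c(u)/c(v)$ within a mode. Whether $\rho(u,v)$ is zero, infinite or neither depends only on the two modes. By regular variation, $\rho(u,v)=0$ if $\mu_v$ has the higher top order, and $\rho(u,v)=\infty$ if it has the lower one. So (H3) concerns only distinct modes with equal top orders.

Two basic cases are a controlled density $\psi(\alpha,u)d\alpha$ with $\psi(1,u)$ bounded away from zero, which is a single mode, and a controlled order $\mu_u=\delta_u$ with $U\subset(0,1]$, where each point is a mode.

\begin{Definition}\label{def:traj}
A \emph{control} is a bounded measurable $u:[a,b]\to U$ for which $[a,b]$ splits into finitely many intervals, called \emph{stages}, in the interior of each of which $u$ stays in one mode. A \emph{trajectory} is a continuous $x$ with $x(a)=x_a$ such that $\D{\nu_i}x$ exists on every closed stage with mode $U_i$, and the state equation holds almost everywhere.
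\end{Definition}

Let us explain the meaning of the state equation. Suppose that $\D{\nu_i}x$ exists on $[\tau,\tau']$. By Lemma~\ref{lem:P}, $x=x(\tau)+k_{\nu_i}*_\tau w$ there, with $w\in L^1$. By Lemma~\ref{lem:r}, with $r_v=r_{\psi(\cdot,v)}$,
\begin{equation}\label{version}
\D{\mu_v}x=c(v)w+r_v*_\tau w+h^\tau_{\mu_v}x,\qquad v\in U_i .
\end{equation}
For almost every $t$ the right-hand side is continuous in $v$, and it is in this version that we put $v=u(t)$. Since $U_i$ is separable, a version continuous in $v$ is unique up to a null set of times. In particular, subdividing a stage changes nothing.

\subsection{Sensitivity analysis}

Fix a control $u^*$, its stages, and a trajectory $x^*$. Multiplying $f$ by a smooth cut-off in $x$, equal to one near the range of $x^*$, we may assume that $f$ and $\partial_xf$ are bounded when $u$ is bounded. The perturbed trajectories below converge uniformly to $x^*$, so they solve the original equation once the perturbation is small.

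Given times $\tau_1<\dots<\tau_N$ interior to stages, values $v_j\in U$, and small lengths $\eps_j\ge0$, let $u^\eps$ equal $v_j$ on $[\tau_j,\tau_j+\eps_j)$ and $u^*$ elsewhere. We call $F$ a \emph{source} for a given control if, on each stage, $F\in L^p$ for some $p>1/\beta$, where $\beta$ is the top order of that stage.

\begin{Lemma}[Existence and continuity of trajectories]\label{lem:exist}
Let $u$ be a control. Let $\tilde f(t,x)$ be measurable in $t$ and uniformly Lipschitz in $x$, with $\tilde f(\cdot,0)$ a source. Then $\D{\mu_u}x=\tilde f(t,x)$ has exactly one solution with given $x(a)$, and this solution is H\"older continuous. Its H\"older norm is at most a constant times the sum of $|x(a)|$ and the $L^p$ norms of $\tilde f(\cdot,0)$ on the stages. Moreover, the trajectory $x^\eps$ of $u^\eps$ depends continuously on $\eps$ in the uniform norm, and $x^0=x^*$.
\end{Lemma}

\begin{proof}
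Suppose that $x$ is known and H\"older continuous up to the beginning $\tau$ of a stage with reference distribution $\nu$. By \eqref{version}, the equation on this stage is
\begin{equation}\label{weq}
c(u)w=\tilde f\bigl(t,x(\tau)+k_\nu*_\tau w\bigr)-r_u*_\tau w-h^\tau_{\mu_u}x .
\end{equation}
Since $\mu_u\le C\nu$, the bounds of Lemma~\ref{lem:P}(iv) are uniform in $u$. Hence the last term is in $L^p$ for some $p>1/\beta_\nu$, and we may take $p$ so small that $\tilde f(\cdot,0)\in L^p$ as well.

After division by $c(u)$, the right-hand side changes by at most $\omega*_\tau|w-\tilde w|$ when $w$ is replaced by $\tilde w$, where $\omega=C(k_\nu+\bar r)$. So it is a contraction in both $L^1$ and $L^p$, with a suitable exponential weight. By Lemma~\ref{lem:k}(ii), the resulting $x$ is H\"older continuous on the stage. Induction over the stages gives existence, uniqueness and the bound. The exponents and constants do not depend on the lengths of the stages.

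In particular, the $x^\eps$ are bounded in a H\"older space. Given a sequence $\eps'\to\eps$, pass to a subsequence along which $x^{\eps'}$ converges uniformly and, for each stage, the function $w$, extended by zero, converges weakly in $L^p$. On a compact interval interior to a limiting stage, $u^{\eps'}=u^\eps$ eventually. There the terms $f(t,x^{\eps'},u^{\eps'})$ and $h^\tau_{\mu_u}x^{\eps'}$ converge uniformly, and the other terms of \eqref{weq} are linear in $w$. So the limit is a trajectory of $u^\eps$, and by uniqueness it is $x^\eps$.
\end{proof}

Put $A(t)=\partial_xf(t,x^*(t),u^*(t))$. For a source $F$, let $SF$ be the solution of $\D{\mu_{u^*}}z=Az+F$, $z(a)=0$. The linearization of the payoff and of the constraint is
\[
\E(z)=\Bigl(\nabla\varphi(x^*(b))\cdot z(b)+\int_a^b\partial_xL(t,x^*,u^*)\cdot z\,dt,\ \ G'(x^*(b))z(b)\Bigr)\in\R^{1+q}.
\]
We write $\|z\|_{(t_1)}=\|z\|_{L^1(a,b)}+\|z\|_{C^\gamma[t_1,b]}$, where $\gamma>0$ is small and depends only on $u^*$.

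\begin{Lemma}[Duality]\label{lem:dual}
\begin{itemize}
\item[(i)] Let $t_0<t_1$ be interior to one stage, and let $F$ be a source that vanishes on all earlier stages. If $\|B-A\|_\infty\le1$ and $\D{\mu_{u^*}}z=Bz+F$, $z(a)=0$, then
\[
\|z\|_{(t_1)}\le C_{t_0,t_1}\bigl(\|F\|_{L^1}+\|F\|_{L^\infty(t_0,b)}\bigr).
\]
\item[(ii)] There is an integrable matrix function $\Pi$ such that $\E(SF)=\int_a^b\Pi F\,dt$ for every source $F$, and $Q=c(u^*)\Pi$ is continuous in the interior of each stage.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The solution vanishes before the stage in question, and on it $z=k_\nu*w$. Lemma~\ref{lem:G} bounds $w$ in $L^1$, and in $L^\infty$ after $(t_0+t_1)/2$. Since $k_\nu$ is smooth away from zero, this bounds $z$ in $L^1$, and in a H\"older norm from $t_1$ to the end of the stage. The later stages are treated as in Lemma~\ref{lem:exist}, using the second form of Lemma~\ref{lem:P}(iv).

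(ii) By Lemma~\ref{lem:exist}, $F\mapsto\E(SF)$ is bounded on $L^p$ of each stage, for every finite $p>1/\beta$. The Riesz theorem gives $\Pi$, which does not depend on $p$. By (i), $\Pi$ is bounded on each compact interval $I$ interior to a stage.

Let $\nu$ be the reference distribution of that stage, and let $w$ be bounded and supported in $I$. Put $z=k_\nu*w$ on all of $[a,b]$. Then $z=SF$, where
\[
F(t)=c(u^*(t))w(t)+\int_a^tR(t,s)w(s)ds,\qquad
R(t,s)=\bigl(\I{\mu_{u^*(t)}}k_\nu\bigr)'(t-s)\,\mathrm{Id}-k_\nu(t-s)A(t).
\]
For $t$ in the same stage, $|R(t,s)|\le C(\bar r+k_\nu)(t-s)$ by Lemma~\ref{lem:r}. For all $t$, the kernel $R$ is bounded, and continuous in $s$, on each set $t-s\ge\eta>0$. This follows from
\[
(l*k)'(t)=\int_0^{t/2}\bigl(l(s)k'(t-s)+k(s)l'(t-s)\bigr)ds+l(t/2)k(t/2),
\]
with $l=l_{\mu_v}$ and $k=k_\nu$. On the other hand, $\E(k_\nu*w)=\int_IE(s)w(s)ds$ with $E$ continuous on $I$. By Fubini's theorem,
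\[
c(u^*(s))\Pi(s)=E(s)-\int_s^b\Pi(t)R(t,s)dt\qquad\text{for a.e. }s\in I .
\]
The part of the integral over $(s,s+\eta)$ tends to zero with $\eta$, uniformly in $s\in I$. The rest is continuous in $s$ by dominated convergence. So the right-hand side is continuous, and it remains to modify $\Pi$ on a null set.
\end{proof}

Inside a needle the equation may have a different order, so a needle is not a small perturbation of the right-hand side. The next lemma shows that its effect on the future is nevertheless that of a point source.

\begin{Lemma}[Propagation of a needle]\label{lem:prop}
Let $\tau<t_1$ be interior to a stage with reference distribution $\nu$, and let $\eps>0$ be small. Let $y$ be H\"older continuous, vanish on $[a,\tau]$, and solve $\D{\mu_{u^*}}y=By$ on $[\tau+\eps,b]$, where $\|B-A\|_\infty\le1$. Put $Y=\Lambda_\nu(\eps)\max_{[\tau,\tau+\eps]}|y|$. Then $\|y\|_{(t_1)}\le CY$ and
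\[
\bigl|\E(y)-Q(\tau)\,\I{\nu}y(\tau+\eps)\bigr|\le\bigl(o(1)+C\|B-A\|_\infty\bigr)Y\qquad(\eps\to0),
\]
uniformly in $y$ and $B$.
\end{Lemma}

\begin{proof}
Write $\bar y=\max_{[\tau,\tau+\eps]}|y|$. By \eqref{Lam}, $\eps\bar y=o(Y)$. Let $\hat y$ be the continuous function that equals $y$ up to $\tau+\eps$, is affine on $[\tau+\eps,\tau+2\eps]$, and vanishes afterwards. For any signed measure $\varkappa$ on $[0,1]$ we have $|\D{\varkappa}\hat y(\tau+\eps+t)|\le\bar y\,W_{|\varkappa|}(t)$, where
\[
W_\varkappa(t)=
\begin{cases}
2l_\varkappa(t)+\Lambda_\varkappa(2\eps)/\eps,&0<t<2\eps,\\
2\eps\,|l_\varkappa'(t-\eps)|,&t\ge2\eps .
\end{cases}
\]
The first line follows from the computation in Lemma~\ref{lem:P}(i) and from $|\hat y'|\le\bar y/\eps$ after $\tau+\eps$. The second holds because $\D{\varkappa}\hat y=l'_\varkappa*\hat y$ beyond the support of $\hat y$. For $\varkappa\ge0$, the function $W_\varkappa$ is monotone in $\varkappa$, and $\int_0^\infty W_\varkappa\le10\Lambda_\varkappa(\eps)$.

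The function $z=y-\hat y$ vanishes up to $\tau+\eps$ and solves
\[
\D{\mu_{u^*}}z=Bz+F,\qquad F=\bigl(B\hat y-\D{\mu_{u^*}}\hat y\bigr)1_{(\tau+\eps,b]} .
\]
Here $F$ is a source, by Lemma~\ref{lem:P}(iv). The bounds above give $\|F\|_{L^1}\le CY$, and $|F|\le C_\eta\eps\bar y$ on $[\tau+\eta,b]$ for each fixed $\eta>0$ and small $\eps$. Lemma~\ref{lem:dual}(i) yields $\|z\|_{(t_1)}\le CY$, and hence the first claim.

Now $z=S(F+(B-A)z)$ and $\E(\hat y)=o(Y)$. The function $\Pi$ is integrable, and bounded on $[\tau,t_1]$. So, for fixed $\eta<t_1-\tau$,
\[
\E(y)=-\int_{\tau+\eps}^{\tau+\eta}\Pi\;\D{\mu_{u^*}}\hat y\,dt+o(Y)+O(\|B-A\|_\infty Y).
\]
On this interval $|\mu_{u^*(t)}-c(u^*(t))\nu|\le\varkappa:=C(\beta_\nu-\alpha)\nu$, and $\Lambda_\varkappa(\eps)=o(\Lambda_\nu(\eps))$ by \eqref{conc} and \eqref{Lam}. We may therefore replace the integrand by $Q\,\D{\nu}\hat y$, with an error $o(Y)$. Replacing $Q$ by $Q(\tau)$ costs at most $CY\max_{[\tau,\tau+\eta]}|Q-Q(\tau)|$, with $C$ independent of $\eta$. Finally,
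\[
-\int_{\tau+\eps}^{\tau+\eta}\D{\nu}\hat y\,dt=\I{\nu}y(\tau+\eps)-\I{\nu}\hat y(\tau+\eta),
\]
and the last term is at most $C_\eta\eps\bar y=o(Y)$. Let $\eps\to0$ and then $\eta\to0$.
\end{proof}

We turn to the inside of a needle. The difficulty is that $x^*$ need not have a derivative of the order used by the needle. Part (iii) below deals with that case.

\begin{Lemma}[Local behavior of the trajectory]\label{lem:local}
Let $I$ be a compact interval interior to a stage with reference distribution $\nu$. Let $\mu$ be an order distribution and $\Theta=\Phi_\mu/\Phi_\nu$.
\begin{itemize}
\item[(i)] If $\Theta$ is bounded on $[1,\infty)$, then $\D{\mu}x^*$ exists on $I$ and is in $L^p(I)$ for all $p<\infty$.
\item[(ii)] If $\D{\mu}x^*$ exists on $I$ and is in $L^p(I)$ for some $p>1/\beta_\mu$, then for a.e. $\tau\in I$
\[
\sup_{\tau<t\le\tau+\eps}\bigl|x^*(t)-P^\tau_\mu x^*(t)-K_\mu(t-\tau)\,\D{\mu}x^*(\tau)\bigr|=o(K_\mu(\eps))\qquad(\eps\to0).
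\]
\item[(iii)] If $\Theta(s)\to\infty$, there is a sequence $\Sigma$ of positive numbers tending to zero such that for a.e. $\tau\in I$
\[
\sup_{\tau<t\le\tau+\sigma}\bigl|x^*(t)-P^\tau_\mu x^*(t)\bigr|=o(K_\nu(\sigma))\qquad(\sigma\to0\text{ along }\Sigma).
\]
\end{itemize}
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:P}(ii), the expression in (ii) is $k_\mu*_\tau(\D{\mu}x^*-\D{\mu}x^*(\tau))$. So (ii) holds at each interior $L^p$-Lebesgue point of $\D{\mu}x^*$, by Lemma~\ref{lem:k}(ii).

For the other parts, choose $t_1<\min I$ interior to the stage. Let $w_1$ be the function $w$ of \eqref{weq}, restricted to the part of the stage after $t_1$ and extended by zero. It is bounded, by Lemma~\ref{lem:G}. Write $x^*=x_0+x_1$ with $x_1=k_\nu*w_1$. Then $x_0$ is continuous, and smooth on the stage after $t_1$. So $\D{\mu}x_0$ exists and is bounded near $I$.

We use Mikhlin's theorem \cite{Graf}: a Fourier multiplier $\mathfrak m$ with $|\mathfrak m(\zeta)|+|\zeta\mathfrak m'(\zeta)|\le1$ has norm at most $C_p$ on $L^p(\R)$, for $1<p<\infty$. Put $z=1+i\zeta$. By \eqref{sector},
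\[
|\Theta(z)|+|z\Theta'(z)|\le C\,\Theta(|z|).
\]
In the sense of distributions, $e^{-t}\,\D{\mu}x_1$ is obtained from $e^{-t}w_1$ by the multiplier $\Theta(z)$. This proves (i).

For (iii), choose $\Sigma\subset(0,1]$ so that $\Theta(1/\sigma)=\max_{[1,1/\sigma]}\Theta$ for $\sigma\in\Sigma$. Since $\Theta(s)/s$ is non-increasing,
\begin{equation}\label{record}
\Theta(s)\le\Theta(1/\sigma)\max\{1,\sigma s\},\qquad s\ge1 .
\end{equation}
By Lemma~\ref{lem:k}(i), $K_\mu(\sigma)\Theta(1/\sigma)$ is comparable to $K_\nu(\sigma)$. In particular, the contribution of $x_0$, which is $O(K_\mu(\sigma))$, is negligible. Split $x_1=x_2+x_3$, where
\[
x_2(t)=\frac1\sigma\int_0^\infty e^{-s/\sigma}x_1(t-s)ds .
\]

\emph{The term $x_2$.} The function $e^{-t}\,\D{\mu}x_2/\Theta(1/\sigma)$ is obtained from $e^{-t}w_1$ by the multiplier
\[
\frac{\Theta(z)}{\Theta(1/\sigma)(1+\sigma z)} .
\]
By \eqref{record}, these multipliers satisfy Mikhlin's bound uniformly on $\Sigma$, and they tend to zero pointwise. So the functions tend to zero in $L^2$ and are bounded in every $L^p$ with $2\le p<\infty$. By interpolation, they tend to zero in each of these spaces. Fix $p>\max\{2,1/\beta_\mu\}$. Lemmas~\ref{lem:k}(ii) and~\ref{lem:P}(ii) and Fubini's theorem give
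\[
\int_I\sup_{(\tau,\tau+\sigma]}|x_2-P^\tau_\mu x_2|^p\,d\tau\le CK_\mu(\sigma)^p\,\|\D{\mu}x_2\|_{L^p(a,b)}^p=o\bigl(K_\nu(\sigma)^p\bigr).
\]
After passing to a subsequence of $\Sigma$, the supremum is $o(K_\nu(\sigma))$ for a.e. $\tau$.

\emph{The term $x_3$.} By \eqref{shift}, both $x_1$ and $x_3$ have modulus of continuity $CK_\nu$. Since $K_\nu$ is concave, Jensen's inequality gives $\|x_3\|_\infty\le CK_\nu(\sigma)$. The function $e^{-t}\Phi_\nu(1/\sigma)x_3$ is obtained from $e^{-t}w_1$ by the multiplier
\[
\frac{\sigma z\,\Phi_\nu(1/\sigma)}{(1+\sigma z)\Phi_\nu(z)} .
\]
This is bounded uniformly in $\sigma$, by \eqref{sector} and the monotonicity of $\Phi_\nu(s)$ and $\Phi_\nu(s)/s$. It tends to zero pointwise, because $\sigma\Phi_\nu(1/\sigma)\le\mu([0,1])/\Theta(1/\sigma)$. Hence $x_3/K_\nu(\sigma)\to0$ in $L^2$ on bounded intervals.

By Fubini's theorem and a diagonal argument, we can refine $\Sigma$ so that, for a.e. $\tau\in I$, the functions $\theta\mapsto x_3(\tau+\theta\sigma)/K_\nu(\sigma)$ tend to zero in $L^2(-R,R)$ for every $R$. These functions are equicontinuous, since $K_\nu(\theta\sigma)/K_\nu(\sigma)\to\theta^{\beta_\nu}$ for $\theta>0$. So they tend to zero locally uniformly. For $R\ge1$, Lemma~\ref{lem:P}(iii) with $\eta=R\sigma$ gives
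\[
\sup_{(\tau,\tau+\sigma]}|x_3-P^\tau_\mu x_3|\le2\max_{|t-\tau|\le R\sigma}|x_3(t)|+CK_\nu(\sigma)K_\mu(\sigma)l_\mu(R\sigma).
\]
By \eqref{Lam} and regular variation, $\limsup K_\mu(\sigma)l_\mu(R\sigma)\le CR^{-\beta_\mu}$. Divide by $K_\nu(\sigma)$, let $\sigma\to0$ along $\Sigma$, and then let $R\to\infty$.
\end{proof}

We can now expand the payoff and the constraint. Put
\[
\Delta L(t,v)=L(t,x^*(t),v)-L(t,x^*(t),u^*(t)),\qquad
g(t,v)=f(t,x^*(t),v)-\D{\mu_v}x^*(t).
\]
Consider a stage and a mode $U_i$ for which $\rho(u^*(t),v)>0$. By Lemma~\ref{lem:local}(i) with $\mu=\nu_i$, and by \eqref{version}, $g(t,\cdot)$ is defined and continuous on $U_i$ for a.e. $t$ in that stage.

Let $\tau$ be a Lebesgue point of $L(\cdot,x^*,u^*)$, interior to a stage with reference distribution $\nu$. Let $v\in U$, $\rho=\rho(u^*(\tau),v)$ and $M=M_{\nu,\mu_v}$. Call $(\tau,v)$ \emph{regular} if $\D{\mu_v}x^*$ exists near $\tau$ and the conclusion of Lemma~\ref{lem:local}(ii) holds at $\tau$ with $\mu=\mu_v$. We use three kinds of needles $(\tau,v)$. Each has a vector $e\in\R^{1+q}$ and a length $\eps$, which depends on $\theta\in[0,1]$ and on a small scale $\sigma$.
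\begin{itemize}
\item[(I)] The pair is regular and $0<\rho<\infty$. We take $\eps=\theta\sigma$ and $e=(\Delta L(\tau,v),0)+\rho\,\Pi(\tau)g(\tau,v)$.
\item[(II)] The pair is regular, and either $\rho=\infty$ or $L(t,\cdot,v)=L(t,\cdot,u^*(t))$ for a.e. $t$ near $\tau$. We define $\eps$ by $c(u^*(\tau))M(\eps)=\theta\sigma$ and take $e=\Pi(\tau)g(\tau,v)$.
\item[(III)] We have $\rho=0$, and the conclusion of Lemma~\ref{lem:local}(iii) holds at $\tau$ with $\mu=\mu_v$, along a sequence $\Sigma$. We take $\eps=\theta\sigma$ and $e=(\Delta L(\tau,v),0)$.
\end{itemize}

\begin{Lemma}[First-order expansion]\label{lem:exp}
Take $N$ such needles at times $\tau_1<\dots<\tau_N$, at most one of them of kind (III). Let $\sigma\to0$, along $\Sigma$ if that kind is present. Then, uniformly in $\theta\in[0,1]^N$,
\[
\bigl(J[x^\eps,u^\eps]-J[x^*,u^*],\ G(x^\eps(b))-G(x^*(b))\bigr)=\sigma\sum_{j=1}^N\theta_je_j+o(\sigma).
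\]
\end{Lemma}

\begin{proof}
Let $x^{[j]}$ be the trajectory with only the first $j$ needles, and $y_j=x^{[j]}-x^{[j-1]}$. By Lemma~\ref{lem:exist}, $x^{[j]}\to x^*$ uniformly. We prove by induction that $\|y_j\|_{(t_1)}=O(\sigma)$ for every $t_1\in(\tau_j,b)$, and we compute $\E(y_j)$. If $\eps_j=0$ then $y_j=0$. Otherwise, drop the index $j$ from $\tau_j,v_j,\eps_j,\theta_j$ and put $\mu=\mu_v$.

By the induction hypothesis, $z=x^{[j-1]}-x^*$ satisfies $\|z\|_{(t_1)}=O(\sigma)$ for some $t_1<\tau$, and $z(a)=0$. For small fixed $\eta$, Lemma~\ref{lem:P}(iii) gives
\[
|P^\tau_\mu z-z|\le C\sigma(\eta+\eps)^\gamma+C_\eta\sigma K_\mu(\eps)\qquad\text{on }(\tau,\tau+\eps].
\]
So this quantity is $o(\sigma)$. On the needle, $x^{[j]}=P^\tau_\mu x^{[j-1]}+k_\mu*_\tau f(\cdot,x^{[j]},v)$. Hence, there,
\[
y_j(t)=P^\tau_\mu x^*(t)-x^*(t)+K_\mu(t-\tau)f(\tau,x^*(\tau),v)+o(K_\mu(\eps))+o(\sigma).
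\]
After the needle, $y_j$ solves $\D{\mu_{u^*}}y_j=By_j$, where $B=\int_0^1\partial_xf(t,x^{[j-1]}+sy_j,u^*)ds$ tends to $A$ uniformly. So Lemma~\ref{lem:prop} applies.

For kinds (I) and (II), we have $y_j(t)=K_\mu(t-\tau)g(\tau,v)+o(K_\mu(\eps))+o(\sigma)$ on the needle. By Lemma~\ref{lem:k}(iii), $\Lambda_\nu(\eps)K_\mu(\eps)=O(M(\eps))=O(\sigma)$. Thus $Y=O(\sigma)$ and $\I{\nu}y_j(\tau+\eps)=M(\eps)g(\tau,v)+o(\sigma)$. It follows that
\[
\E(y_j)=c(u^*(\tau))M(\eps)\,\Pi(\tau)g(\tau,v)+o(\sigma).
\]
For kind (II) the scalar factor is $\theta\sigma$. For kind (I) the top orders coincide, so the factor is $\rho\theta\sigma+o(\sigma)$, by Lemma~\ref{lem:k}(iii) and \eqref{conc}.

For kind (III), $K_\mu(\sigma)=o(K_\nu(\sigma))$, so $y_j=o(K_\nu(\sigma))+o(\sigma)$ on the needle. Since $\Lambda_\nu(\sigma)K_\nu(\sigma)=O(\sigma)$, we get $Y=o(\sigma)$ and $\E(y_j)=o(\sigma)$. In all cases $\|y_j\|_{(t_1)}\le CY=O(\sigma)$, which completes the induction.

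Thus $x^\eps-x^*$ tends to zero uniformly, and it is $O(\sigma)$ both in $L^1$ and at $t=b$. By (H1), the vector in the statement equals
\[
\sum_j\E(y_j)+\sum_j\Bigl(\int_{\tau_j}^{\tau_j+\eps_j}\bigl[L(t,x^\eps,v_j)-L(t,x^\eps,u^*)\bigr]dt,\ 0\Bigr)+o(\sigma).
\]
For kinds (I) and (III), the integral is $\theta_j\sigma\Delta L(\tau_j,v_j)+o(\sigma)$. For kind (II), either the integral vanishes, or $\rho=\infty$ and it is $O(\eps_j)=o(M(\eps_j))=o(\sigma)$.
\end{proof}

\subsection{Pontryagin's maximum principle with controlled orders}

Let $H(t,x,u,\lambda_0,\lambda)=\lambda_0L(t,x,u)+\lambda\cdot f(t,x,u)$, and define the right-sided integral
\[
\mathbb I^{1-\mu_{u^*}}_{b^-}\lambda(t)=\mu_{u^*(t)}(\{1\})\lambda(t)+\int_t^bl_{\mu_{u^*(s)}}(s-t)\lambda(s)ds .
\]
Note that, under the integral sign, the distribution is evaluated at the time $s$.

\begin{Theorem}[Pontryagin Maximum Principle for \eqref{P}]\label{theo}
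Assume (H1)--(H3). Let $(x^*,u^*)$ be optimal for \eqref{P} among the controls and trajectories of Definition~\ref{def:traj}. Then there exist $\lambda_0\ge0$ and $\xi\in\R^q$, not both zero, and $\lambda\in L^1((a,b);\R^n)$, with $c(u^*)\lambda$ continuous in the interior of each stage, that satisfy:
\begin{itemize}
\item the maximality condition: for each mode $U_i$, almost every $t$ and all $v\in U_i$, with $\rho=\rho(u^*(t),v)$,
\begin{equation}\label{max}
\begin{aligned}
\lambda_0\Delta L(t,v)&\le0&&\text{if }\rho=0,\\
\lambda_0\Delta L(t,v)+\rho\,\lambda(t)\cdot g(t,v)&\le0&&\text{if }0<\rho<\infty,\\
\lambda(t)\cdot g(t,v)&\le0&&\text{if }\rho=\infty;
\end{aligned}
\end{equation}
\item the adjoint equation: $\mathbb I^{1-\mu_{u^*}}_{b^-}\lambda$ has an absolutely continuous representative, and
\begin{equation}\label{adj}
-\frac d{dt}\,\mathbb I^{1-\mu_{u^*}}_{b^-}\lambda(t)=\frac{\partial H}{\partial x}(t,x^*(t),u^*(t),\lambda_0,\lambda(t))\quad\text{a.e.};
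\end{equation}
\item the transversality conditions: for that representative,
\begin{equation}\label{trans}
\mathbb I^{1-\mu_{u^*}}_{b^-}\lambda(b)=\lambda_0\nabla\varphi(x^*(b))+G'(x^*(b))^\top\xi,
\qquad\xi\cdot\bigl(y-G(x^*(b))\bigr)\ge0\quad\forall y\in\mathcal C .
\end{equation}
\end{itemize}
The same multipliers satisfy the following supplement, whatever the value of $\rho$. Let $v\in U$, and let $I$ be a compact interval interior to a stage. Suppose that $L(t,\cdot,v)=L(t,\cdot,u^*(t))$ for a.e. $t\in I$, and that $\D{\mu_v}x^*$ exists on $I$ and is in $L^p(I)$ for some $p>1/\beta_{\mu_v}$. Then $\lambda(t)\cdot g(t,v)\le0$ for a.e. $t\in I$.
\end{Theorem}

\begin{proof}
We follow the classical separation argument of \cite{PBGM}, with Lemma~\ref{lem:exp} in place of the usual variational equation.

Consider all pairs $(v,I)$, with $v\in U$ and $I$ a compact interval interior to a stage. If $0<\rho<\infty$ on $I$, then almost every $\tau\in I$ gives a needle of kind (I), by Lemma~\ref{lem:local}. If $\rho=\infty$, or if $(v,I)$ is as in the supplement, then almost every $\tau\in I$ gives a needle of kind (II). Let $\mathcal V$ be the union of the essential ranges of all the corresponding maps $\tau\mapsto e$.

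There may also be a pair $(v,I)$ with $\rho=0$ for which $\Delta L(\cdot,v)>0$ on a subset of $I$ of positive measure. In that case, Lemma~\ref{lem:local}(iii) provides a needle of kind (III) whose vector $e^\flat$ is a positive multiple of $(1,0)$. We add this one vector to $\mathcal V$.

Let $\mathcal K$ be the convex cone generated by $\mathcal V\cup\{0\}$, and let $\mathcal T=[0,\infty)\times(\mathcal C-G(x^*(b)))$. We claim that $0$ is not interior to the convex set $\mathcal K-\mathcal T$.

Suppose that it is. Then $0$ is interior to a simplex with vertices in $\mathcal K-\mathcal T$, and these vertices involve finitely many elements of $\mathcal V$. A point of an essential range is approximated by the values on a set of times of positive measure. So, after a small perturbation of the simplex, we may assume that these elements are the vectors $e_1,\dots,e_N$ of needles at distinct times. After shrinking the simplex, all their coefficients lie in $[0,1]$. Barycentric coordinates now give continuous maps $\theta(d)\in[0,1]^N$ and $y(d)\in\mathcal T$, defined on a ball $|d|\le R$, with
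\[
\sum_j\theta_j(d)e_j-y(d)=d .
\]
Let $\eps$ be the lengths determined by $\theta(d)$ and $\sigma$, and put
\[
\Psi_\sigma(d)=\frac1\sigma\bigl(J[x^\eps,u^\eps]-J[x^*,u^*],\ G(x^\eps(b))-G(x^*(b))\bigr)-y(d).
\]
This map is continuous by Lemma~\ref{lem:exist}. By Lemma~\ref{lem:exp}, it tends uniformly to the identity along a sequence $\sigma\to0$. For small $\sigma\le1$ in that sequence, $d\mapsto d-\Psi_\sigma(d)+(R/2,0)$ maps the ball into itself. Brouwer's theorem gives a point $d$ with $\Psi_\sigma(d)=(R/2,0)$. For this point, $J[x^\eps,u^\eps]\ge J[x^*,u^*]+\sigma R/2$, and $G(x^\eps(b))\in\mathcal C$ by convexity. This contradicts optimality and proves the claim.

Hence there is $(\lambda_0,\xi)\ne0$ that is non-positive on $\mathcal K$ and non-negative on $\mathcal T$. This gives $\lambda_0\ge0$ and the second condition in \eqref{trans}. Put $\lambda=\Pi^\top(\lambda_0,\xi)$. Its regularity follows from Lemma~\ref{lem:dual}.

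A measurable function takes values in its essential range almost everywhere. So we obtain the supplement and, for each fixed $v$ and a.e. $t$, the last two lines of \eqref{max}. If $e^\flat$ was added, then $\lambda_0=0$. If it was not, then $\Delta L(\cdot,v)\le0$ almost everywhere on the stages where $\rho=0$. The first line of \eqref{max} holds in either case. Using a countable dense subset of $U_i$ and continuity in $v$, we can choose the null set independently of $v\in U_i$.

Finally, let $z\in C^1$ with $z(a)=0$. Then $z=SF$ for the bounded source $F(t)=\I{\mu_{u^*(t)}}z'(t)-A(t)z(t)$. Hence $(\lambda_0,\xi)\cdot\E(z)=\int_a^b\lambda\cdot F\,dt$. By Fubini's theorem, this reads
\[
\int_a^bz'(t)\cdot\Bigl[\mathbb I^{1-\mu_{u^*}}_{b^-}\lambda(t)-\lambda_0\nabla\varphi(x^*(b))-G'(x^*(b))^\top\xi-\int_t^b\frac{\partial H}{\partial x}\,ds\Bigr]dt=0 .
\]
Since $z'$ is an arbitrary continuous function, the bracket vanishes almost everywhere. This is \eqref{adj} together with the first condition in \eqref{trans}.
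\end{proof}

\begin{Remark}
If the endpoint is free, that is, $\mathcal C=\R^q$, then $\xi=0$ and we may take $\lambda_0=1$. The proof compares $u^*$ only with its needle variations. So the theorem also holds for maximizers that are local in the uniform norm of $x$, and for maximizers among piecewise continuous controls.
\end{Remark}

\begin{Remark}\label{rem:fixed}
If $\mu_v=\nu$ for all $v$, then $\rho=1$ and $g(t,v)=f(t,x^*,v)-f(t,x^*,u^*)$. So \eqref{max} says that $u^*(t)$ maximizes $H$. For $\nu=\psi(\alpha)d\alpha$, $\varphi=0$ and a free endpoint, we recover the conditions of \cite{NT2}. If, in addition, $U=\R^m$ and the data are differentiable in $u$, we recover the three conditions of \cite{NT1}.

In this case $\lambda(t)=\int_t^bk_\nu(s-t)\,\partial_xH\,ds$. By Lemma~\ref{lem:G}, $\lambda$ is bounded. It is therefore continuous, and $\lambda(b)=0$. However, the piecewise smooth class used in \cite{NT1} is too small, because $K_\nu(t)/t\to\infty$ as $t\to0$. For $f=1$ the trajectory is $x_a+K_\nu(t-a)$. For $f=0$ and $L=x-u^2$, the optimal pair is constant, but $\lambda(t)=K_\nu(b-t)$.
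\end{Remark}

\begin{Remark}
The first line of \eqref{max} does not involve the dynamics. For instance, let $U=(0,1]$, $\mu_u=\delta_u$ and $L=L_0(t,x)-\kappa(u-\alpha_0)^2$, with $\kappa>0$, $\alpha_0\in U$ and a free endpoint. Taking $v=\alpha_0$, we see that an optimal piecewise constant order must satisfy $u^*\ge\alpha_0$ almost everywhere. This holds for all $f$, $L_0$ and $\varphi$ allowed by (H1), however small $\kappa$ is.
\end{Remark}

The following example uses Theorem~\ref{theo} to find an optimal change of order.

\begin{Example}\label{ex}
Consider the problem
\[
x(1)\longrightarrow\max,\qquad{}^CD^{u(t)}_{0^+}x(t)=1,\quad u(t)\in\{1/2,1\},\quad x(0)=0 .
\]
Take $u=1/2$ before a time $t_0\in(0,1)$ and $u=1$ after it. Then $x'=(\pi t)^{-1/2}$ before $t_0$, and $x'=1$ after it. From \eqref{adj} and \eqref{trans},
\[
\lambda(t)=\bigl(\pi(t_0-t)\bigr)^{-1/2}\quad(t<t_0),\qquad\lambda(t)=1\quad(t>t_0).
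\]
Since $\lambda>0$, it follows:
\begin{itemize}
\item from the supplement with $v=1$, that $x'\ge1$ on $(0,t_0)$, that is, $t_0\le1/\pi$;
\item from the last line of \eqref{max} with $v=1/2$, that ${}^CD^{1/2}_{0^+}x\ge1$ on $(t_0,1)$. This excludes $t_0<1/\pi$, since in that case $x'<(\pi t)^{-1/2}$ on $(t_0,1/\pi)$.
\end{itemize}
So $t_0=1/\pi$ gives the only extremal of this form. Its trajectory satisfies $(x^*)'=\max\{1,(\pi t)^{-1/2}\}$, so both $(x^*)'\ge1$ and ${}^CD^{1/2}_{0^+}x^*\ge1$. The comparison principle gives $x^*\ge x$ for every trajectory $x$. Hence this extremal is a global maximizer.
\end{Example}

\subsection{Sharpness of the weight}

We now show that $\rho$ cannot be replaced by another finite weight in any of the three regimes. The choice $\varrho=1$ below disproves the formal multiplier rule.

\begin{Proposition}\label{prop}
Let $U=\{0,1\}$, $f=u$, $a=0$ and $x_a=0$. Let $(\mu_0,\mu_1)$ be one of the following pairs, and $\rho=\rho(0,1)$:
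\begin{itemize}
\item[(i)] $(\nu,\chi\nu)$, with $\nu$ an order distribution, $\chi\ge0$ Lipschitz and $\chi(\beta_\nu)>0$, so that $\rho=1/\chi(\beta_\nu)$;
\item[(ii)] $(\delta_{1/2},\delta_1)$, so that $\rho=0$;
\item[(iii)] $(\delta_1,\delta_{1/2})$, so that $\rho=\infty$.
\end{itemize}
For every $\varrho\in[0,\infty)$ with $\varrho\ne\rho$, there is a free endpoint problem \eqref{P} with optimal pair $x^*=0$, $u^*=0$, whose adjoint function, normalized by $\lambda_0=1$, satisfies
\[
\Delta L(t,1)+\varrho\,\lambda(t)g(t,1)>0\quad\text{on an interval.}
\]
\end{Proposition}

\begin{proof}
In all cases $g(t,1)=1$. Conditions \eqref{adj} and \eqref{trans} determine $\lambda$ uniquely, as one sees by convolving with $k_{\mu_0}$.

(i) Choose $\kappa$ strictly between $\rho$ and $\varrho$, and let $s$ be the sign of $\varrho-\rho$. Take $\varphi=0$ and $L=s\,(x-\kappa K_\nu(b-t)u)$. For any control, $x=k_\nu*w$. By \eqref{version}, $w=0$ where $u=0$, and $w=\rho(1-r_\chi*w)$ where $u=1$. Put $\eta=\rho\int_0^b|r_\chi|$. If $b$ is small enough, then, for every control,
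\[
|w-\rho|\le\frac{\rho\eta}{1-\eta}<|\kappa-\rho|\quad\text{where }u=1 .
\]
Hence $J=s\int_0^bK_\nu(b-t)(w-\kappa)u\,dt\le0$, and $u^*=0$ is optimal. Here $\lambda=sK_\nu(b-t)$, so $\Delta L+\varrho\lambda g=|\varrho-\kappa|K_\nu(b-t)>0$ on $(0,b)$.

(ii) Take $b=1$ and $J=x(1)-2\zeta(1)$, where $\zeta(t)=\int_0^tu$. We have ${}^CD^{1/2}_{0^+}\zeta\ge0$, and $\zeta'=1$ where $u=1$. By comparison, $x\le\zeta$, so $J\le0$ and $u^*=0$ is optimal. Here $\Delta L=-2$, while $\lambda=(\pi(1-t))^{-1/2}$ tends to infinity as $t\to1$. This gives the claim for every $\varrho>0$.

(iii) Take $b=1$ and $J=\zeta(1)-x(1)^2$, with the same $\zeta$. The function $\underline x=2\sqrt{\zeta/\pi}$ has zero derivative where $u=0$. Since $t-s\ge\zeta(t)-\zeta(s)$,
\[
{}^CD^{1/2}_{0^+}\underline x(t)=\frac1\pi\int_0^t\frac{d\zeta(s)}{\sqrt{(t-s)\zeta(s)}}\le\frac1\pi\int_0^{\zeta(t)}\frac{dy}{\sqrt{(\zeta(t)-y)y}}\le1 .
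\]
By comparison, $x\ge\underline x$. So $J\le(1-4/\pi)\zeta(1)\le0$, and $u^*=0$ is optimal. Here $\lambda=0$ and $\Delta L=1$.
\end{proof}

The unweighted inequality thus fails already for the continuous densities considered in \cite{NT1}. For the two probability distributions $\mu_0=d\alpha$ and $\mu_1=2\alpha\,d\alpha$, the correct weight is $1/2$.

\section{Conclusion}
\label{sec:conc}

Under (H1)--(H3), we have proved a maximum principle with terminal constraints for systems whose distribution of orders is chosen by the control. It reduces to the conditions of \cite{NT1,NT2} when the distribution is fixed. Otherwise it carries a weight given by the ratio of the symbols at infinity, and our examples show that this weight is needed.

Our controls are measurable within a mode but change mode only finitely many times, so a continuously varying top order is not covered. Nor have we treated pathwise state constraints or the existence of optimal controls. For the last question, the three regimes in \eqref{max} suggest studying the relaxed problem produced by rapid changes of order.

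\end{document}
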